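\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\def\R{\mathbb R}
\def\E{\mathcal E}
\def\I{\mathcal I}
\def\A{\mathcal A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Memory in Data-driven Stabilization: An Asymptotically Exact Law for Fully Actuated Plants and the Gap to Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Direct data-driven control seeks to stabilize a plant without identifying it. We ask how much information about the plant a controller must nevertheless retain. We consider discrete-time linear plants of large even order $n$, with measured state and a disturbance bounded relative to the state, and arbitrary controllers with finite memory. The prior knowledge consists of regions containing given fractions of the poles, and of a bound $\Gamma$ on the state matrix and on its resolvent outside these regions. To leading order, the least memory is $n^2/2$ times a constrained logarithmic energy of the regions. The lower bound holds for every input matrix, when $\Gamma$ is large and the signal-to-noise ratio is subexponential in $n$. The matching upper bound is nonconstructive. It holds for a known invertible input matrix and every $\Gamma$, at a signal-to-noise ratio independent of $n$. For poles in a disc of radius $\rho>1$ the law gives $\frac12n^2\log_2\rho$ bits, whereas the memory taken by a model of unit accuracy grows without bound with $\Gamma$. We also give approximate bounds for well-conditioned plants with fewer inputs and an unknown input matrix.
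\end{abstract}

\section{Introduction}

A controller designed from data has to remember something about those data. Building on the fundamental lemma of Willems \emph{et al.}\ \cite{willems}, De Persis and Tesi \cite{dpt} showed that stabilizing gains can be computed from data matrices without estimating the system matrices, and they argued that this should matter most when identification is hard. However, their noise-free data also determine the system matrices \cite[Theorem 1]{dpt}. Skipping the estimate is thus a property of the algorithm. It does not tell us whether stabilization needs less information than a model, or how much less.

Memory makes this question precise. A model, a Hankel matrix, a gain and the weights of a network all occupy memory, so a lower bound on memory applies to direct and indirect methods alike. An upper bound below the size of a model shows that identification can really be avoided.

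\smallskip
\emph{Literature review}

The idea that a regulator must contain a model goes back to \cite{conant}, and memory is used to define model-free learning in \cite{strehl}. The informativity approach \cite{vw} shows that some data sets allow stabilization but not identification. It does not quantify the saving over a class of plants. Data-rate theorems \cite{nair} count bits about the \emph{state} of a known plant. For unknown plants, \cite{han} studies the communication needed for low regret, and \cite{raginsky} relates acquired information to the metric complexity of the uncertainty set.

Switching among finitely many controllers is classical \cite{fu}. The existence of finite controller coverings is studied in \cite{anderson}, and matching bounds on their size are obtained in \cite{preiss} for scalar regulation problems. The closest lower bound is due to Chen and Hazan \cite{chen}. Using a Gaussian state matrix, they show that any learner suffers a transient cost exponential in the dimension. Their bound concerns a learner with no information about the particular plant, and does not restrict what it may later forget. We are not aware of an earlier sharp result on the memory needed for stabilization in high dimension.

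\smallskip
\emph{The memory law and paper contribution}

Our main result (Theorem \ref{thm:main}) determines this memory to leading order in the state dimension, for plants with a prescribed pole pattern and a large bound on norm and resolvent. The lower bound covers nonlinear and adaptive controllers, any preliminary experiment and any input matrix, unless the disturbance is exponentially small. The upper bound, for a known invertible input matrix, is attained by a controller that also learns within the same memory. The data-rate theorem involves the moduli of the poles, whereas this law involves their \emph{mutual distances}. It does not depend on how far from normal the plant may be, and this produces an unbounded gap to identification (Corollary \ref{cor:model}).

Section \ref{sec:law} states the law, and Sections \ref{sec:converse} and \ref{sec:design} prove its two halves. Section \ref{sec:few} treats fewer inputs and an unknown input matrix, up to an error of order $n^2$ (Theorem \ref{thm:few}).

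Several tools are borrowed. Lemma \ref{lem:traj} refines the argument of \cite{chen}. Lemma \ref{lem:schur} is a block form of the real Schur Jacobian \cite{edelman}. The link between polynomial iterations and potential theory is classical \cite{dtt}, as are constrained energy problems \cite{ds}. Gaussian regularization, and the use of resolvents in Schatten classes of exponent below one, come from \cite{sniady,hs}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural unless a base is shown. For $\zeta\in\mathbb C$ let $\phi_\zeta(z)=(z-\zeta)(z-\bar\zeta)$. We denote by $R(\zeta)$ a direct sum of blocks
$\left[\begin{smallmatrix}\mathrm{Re}\,\zeta&-\mathrm{Im}\,\zeta\\ \mathrm{Im}\,\zeta&\mathrm{Re}\,\zeta\end{smallmatrix}\right]$, of even order given by the context.

A \emph{Gaussian matrix} of order $n$ and scale $\sigma$ has independent $N(0,\sigma^2/n)$ entries. Its norm has mean at most $2\sigma$, and exceeds $3\sigma$ with probability at most $e^{-n/2}$ \cite{dsz}. Let $\omega_j$ be the area of the unit sphere of $\R^j$, with $\omega_1=2$, and let $v_n=\omega_1\cdots\omega_n$. By Stirling's formula,
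\begin{equation}\label{eq:vn}
\log v_n=\tfrac{n^2}{4}\log(2\pi e^{3/2}/n)+O(n\log n).
\end{equation}
For a finite positive measure $\nu$ with compact support in $\mathbb C$, let
\[
\I(\nu)=\iint\log|z-z'|\,d\nu(z)\,d\nu(z').
\]
This functional is concave on measures of equal mass, and it does not decrease under convolution with a radial probability density \cite{saff}.

\section{Finite-memory controllers and the memory law}\label{sec:law}

Consider the system
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+d(k),\qquad |d(k)|\le\gamma|x(k)|,
\end{equation}
where $x\in\R^n$, $u\in\R^m$ and $0<\gamma\le1$. The bound on $d$ is a pointwise signal-to-noise condition, similar in spirit to those in \cite[Section V]{dpt}.

\begin{definition}
A \emph{controller} consists of a finite set $\Xi$ and Borel maps $\mu,\psi$, acting as
\[
u(k)=\mu(\xi(k),x(k)),\qquad \xi(k+1)=\psi(\xi(k),x(k))\in\Xi .
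\]
Its \emph{memory} is $\log|\Xi|$. It \emph{$\gamma$-stabilizes} a plant from $\xi_0$ if, with $\xi(0)=\xi_0$, we have $x(k)\to0$ for every $x(0)$ and every $d$ allowed by \eqref{eq:sys}. It $\gamma$-stabilizes a class of plants if each plant in the class admits such a $\xi_0$. \qedp
\end{definition}

The value $\xi_0$ may depend on the plant in any way, so it can be the outcome of any experiment and any design procedure. Stored data and clocks are part of $\xi$. The maps $\mu,\psi$ are common to the whole class, and their description is not counted.

\begin{definition}
A \emph{pole pattern} is a finite family of disjoint, nonempty, bounded open sets $\Omega_j\subset\mathbb C$, each symmetric about the real axis, with weights $\alpha_j>0$ summing to one. Let $\Omega=\bigcup_j\Omega_j$. For even $n$ and $\Gamma\ge1$, the class $\A_n(\Gamma)$ consists of the matrices $A\in\R^{n\times n}$ such that
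\[
\|A\|\le\Gamma,\qquad \|(zI-A)^{-1}\|\le\Gamma\quad\text{for all }z\notin\Omega,
\]
and the number of eigenvalues in each $\Omega_j$ differs from $\alpha_jn$ by at most two. The \emph{energy} of the pattern is
\[
\E=\sup\{\I(\nu):\ \nu\ge0\text{ compactly supported in }\Omega,\ \nu(\Omega_j)\le\alpha_j\text{ for all }j\}.\tag*{\qedp}
\]
\end{definition}

Every matrix with the prescribed poles belongs to $\A_n(\Gamma)$ for some $\Gamma$. We take $n$ even because a pattern need not allow a real pole. The choice $\nu=0$ shows that $\E\ge0$.

\begin{theorem}\label{thm:main}
Fix a pole pattern and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] There is $\Gamma_0$ such that the following holds for all $\Gamma\ge\Gamma_0$ and all large even $n$. For every $B$ and every $\gamma\in(0,1]$, a controller that $\gamma$-stabilizes $\{(A,B):A\in\A_n(\Gamma)\}$ satisfies
\[
\log|\Xi|\ge(\tfrac12\E-\varepsilon)n^2-2n\log(1/\gamma).
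\]
\item[(ii)] For every $\Gamma$ there is $\gamma>0$, independent of $n$, such that the following holds for all large even $n$. For every known invertible $B$, there is a controller with
\[
\log|\Xi|\le(\tfrac12\E+\varepsilon)n^2
\]
that $\gamma$-stabilizes every $(A,B)$ with $A\in\A_n(\Gamma)$, from every $\xi_0\in\Xi$.
\end{enumerate}
\end{theorem}

In (i) the initial memory may be chosen with full knowledge of $A$, while in (ii) it is arbitrary. Thus, to leading order, learning a stabilizing controller takes no more memory than running one.

We compare this with a model of unit accuracy, that is, a matrix $\hat A$ with $\|A-\hat A\|\le1$. For $B=I$, this is the threshold below which the norm bound guarantees that $u=-\hat Ax$ is stabilizing.

\begin{corollary}\label{cor:model}
There is $c>0$, depending only on the pattern, with the following property for all large $\Gamma$. A list containing a model of unit accuracy for each $A\in\A_n(\Gamma)$ has log-cardinality at least $(n^2/4-1)\log(c\Gamma)$. Hence the ratio between the memory of such a model and the memory in Theorem \ref{thm:main}(ii) is unbounded as $n\to\infty$ and then $\Gamma\to\infty$.
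\end{corollary}

\emph{Proof.} Choose one nonreal conjugate pair in each $\Omega_j$. Let $A_1,A_2$ be real normal matrices with these eigenvalues, of even orders within one of $n/2$, such that $\mathrm{diag}(A_1,A_2)$ has the prescribed pole counts. Then $\left[\begin{smallmatrix}A_1&Y\\0&A_2\end{smallmatrix}\right]\in\A_n(\Gamma)$ whenever $\|Y\|\le c\Gamma$. By comparison of volumes, covering these $Y$ takes at least $(c\Gamma)^{n^2/4-1}$ unit balls. \qedp

\smallskip
\emph{Illustrative example (one region).} With a single region, $\E=\max\{0,\log\mathrm{cap}(\Omega)\}$, where cap denotes logarithmic capacity. For the disc $|z|<\rho$ with $\rho>1$, the law gives $\frac12n^2\log_2\rho$ bits. If $\Gamma\ge\rho$, the class contains the ball $\|A\|\le\rho-1/\Gamma$. Models for this ball alone take $n^2\log_2(\rho-1/\Gamma)$ bits, about twice as many.

The ellipse with semi-axes $1.8$ and $0.1$ has capacity $0.95$. Its memory is therefore subquadratic, although all the poles may be unstable. \qedp

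\smallskip
\emph{Illustrative example (few unstable poles).} Let a fraction $\alpha$ of the poles lie in $1<|z|<\rho$, and the rest in $|z|<\lambda<1$. By concavity we may take $\nu$ radial, and then $\I(\nu)=\iint\log\max\{|z|,|z'|\}\,d\nu\,d\nu$. Hence
\[
\E=\max_{0\le t\le1-\alpha}\big[(\alpha^2+2\alpha t)\log\rho+t^2\log\lambda\big].
\]
When $\alpha\log(\rho/\lambda)\le\log(1/\lambda)$, the law gives
\[
\frac{n_u^2}{2}\,\frac{\log\rho\;\log(\rho/\lambda)}{\log(1/\lambda)},\qquad n_u=\alpha n .
\]
To leading order, the dimension enters only through the number $n_u$ of unstable poles. For $\rho=2$, $\lambda=1/2$ and $\alpha\le1/2$, the answer is $n_u^2$ bits. \qedp

\section{What every controller must store}\label{sec:converse}

\subsection{Gaussian plants}

We first bound the probability that a fixed strategy keeps a random plant under control. Let
\[
\beta=\Big(\frac{\ell}{2\pi\sigma^2}\Big)^{1/2},\qquad \Lambda_\ell=\prod_{j=1}^{\ell-1}\omega_j\beta^j .
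\]
For fixed $\sigma$, \eqref{eq:vn} gives
\begin{equation}\label{eq:Lambda}
\log\Lambda_\ell=-\tfrac{\ell^2}{2}\big(\log\sigma-\tfrac34\big)+O(\ell\log\ell).
\end{equation}

\begin{lem}\label{lem:traj}
Let $H$ be a Gaussian matrix of order $\ell$ and scale $\sigma$. Fix $y_0\ne0$ and Borel maps $g_t$, and let $y_{t+1}=Hy_t+g_t(y_0,\dots,y_t)$. Then, for every $M>0$,
\[
\mathbb P\big(|y_t|\le M\text{ for all }t<\ell\big)\le(M/|y_0|)^{\ell-1}\Lambda_\ell .
\]
\end{lem}

\emph{Proof.} By scaling, assume $|y_0|=1$. Let $e_0,e_1,\dots$ be obtained from $y_0,y_1,\dots$ by Gram--Schmidt orthonormalization. Let $r_t$ be the distance from $y_t$ to the span of its predecessors, with $r_0=1$.

The vectors $y_0,\dots,y_t$ are functions of $He_0,\dots,He_{t-1}$. Given the latter, rotation invariance shows that $He_t$ has law $N(0,\sigma^2I/\ell)$. Moreover, $y_{t+1}$ equals $r_tHe_t$ plus a known vector. Project onto the orthogonal complement of $e_0,\dots,e_t$, which has dimension $j=\ell-t-1$. Then $h_{t+1}=r_{t+1}/r_t$ is the norm of a $j$-dimensional vector whose conditional density is at most $\beta^j$. So $h_{t+1}$ has conditional density at most $\omega_j\beta^jh^{j-1}$.

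Since $r_t\le|y_t|$ and $\prod_th_t^{\ell-t}=\prod_tr_t$, the probability is at most
\[
\Lambda_\ell\int_{\{r_t\le M\ \forall t\}}\prod_{t=1}^{\ell-1}h_t^{\ell-t}\,\frac{dh_t}{h_t}
=\Lambda_\ell\int_{(0,M]^{\ell-1}}\prod_{t=1}^{\ell-1}r_t\,\frac{dr_t}{r_t}=\Lambda_\ell M^{\ell-1}.\tag*{\qedp}
\]

A controller could also try to keep information in the plant state. The disturbance limits this, because it can round the state to a finite grid.

\begin{theorem}\label{thm:gauss}
Fix $\bar A$, $B$, $\gamma$, a controller and $\ell\le n$. Let $A=\bar A+\mathrm{diag}(H,0)$, with $H$ Gaussian of order $\ell$ and scale $\sigma$. Outside an event of probability at most
\[
|\Xi|\,(18\sqrt n/\gamma^2)^n\,\Lambda_\ell,
\]
there is no $\xi_0$ from which the controller $\gamma$-stabilizes $(A,B)$.
\end{theorem}

\emph{Proof.} Let $\mathcal N$ consist of the points of $(\gamma/\sqrt n)(\mathbb Z+\frac12)^n$ with norm at most $1+\gamma/2$. Every point of the unit ball is within $\gamma/2$ of $\mathcal N$. The lattice cubes centered in $\mathcal N$ lie in the ball of radius two, so $|\mathcal N|\le(9/\gamma)^n$.

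Start the loop from $(\xi,y)\in\Xi\times\mathcal N$ with $d=0$. The first $\ell$ coordinates satisfy a recursion as in Lemma \ref{lem:traj}, because the other coordinates, the memory and the input are functions of their history. Their initial norm is at least $\gamma/(2\sqrt n)$. Hence the event that $|x(t)|\le1$ for all $t<\ell$ has probability at most $(2\sqrt n/\gamma)^n\Lambda_\ell$. The union of these events over $(\xi,y)$ has at most the stated probability.

Suppose that none of them occurs. Take any $\xi_0$ and any $|x(0)|>1$. Whenever $|x(k)|>1$ and $|Ax(k)+Bu(k)|\le1$, choose $d(k)$ so that $x(k+1)\in\mathcal N$. At all other times set $d(k)=0$. This disturbance is admissible. After each rounding the state is outside the unit ball within $\ell$ steps, so it does not converge to zero. \qedp

\smallskip
Take $\ell=n$, $\sigma>e^{3/4}$ and $\log(1/\gamma)=o(n)$. By \eqref{eq:Lambda}, a controller whose memory stays a fixed fraction below $\frac12n^2(\log\sigma-\frac34)$ fails on all but an exponentially small fraction of the plants. Thus typical plants also need quadratic memory.

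\begin{rem}
\emph{(Stochastic noise)} An adversary is not essential. Let $\ell=n$, let the $d(k)$ be independent $N(0,I/n)$ vectors, and allow $\mu,\psi$ to depend on time. Fix $k\ge1$. Given $A$ and $\xi(k)$, the state $x(k)$ has density at most $(n/2\pi)^{n/2}$. Sum over $\xi(k)$, apply Lemma \ref{lem:traj} conditionally on the future noise, and integrate over $|x(k)|\le M$. This gives
\[
\mathbb P\big(|x(t)|\le M\text{ for }k\le t<k+n\big)\le|\Xi|\,n\,(\sqrt e\,M)^n\Lambda_n .
\]
Below the same threshold, the state therefore becomes exponentially large with high probability in any given window of length $n$, however late. \qedp
\end{rem}

\subsection{Prescribed poles}

Fix block orders $n_1,\dots,n_J$ with sum $n$. For a real block upper triangular matrix $S$ with diagonal blocks $S_i$, let $\Res(S)=\prod|\lambda-\lambda'|$. The product runs over $i<j$, the eigenvalues $\lambda$ of $S_i$ and the eigenvalues $\lambda'$ of $S_j$.

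\begin{lem}\label{lem:schur}
Let $N$ be a random $n\times n$ matrix with density $p$. Let $\mathcal W$ be a Borel set of pairs $(O,S)$, with $O$ orthogonal and $S$ block upper triangular. Let $P$ be the probability that $N=OSO^\top$ for some $(O,S)\in\mathcal W$, and put
\[
V=\frac{v_n}{v_{n_1}\cdots v_{n_J}}\int_{\mathcal W}p(OSO^\top)\Res(S)\,dS\,dO,
\]
where $dO$ is the Haar probability. Then $P\ge V/n!$. If $\mathcal W$ is invariant under orthogonal changes of basis within the blocks, then also $P\le V$.
\end{lem}

\emph{Proof.} Regard $OSO^\top$ as a function of $S$ and of the flag spanned by the column blocks of $O$. Use the strictly block lower entries of a skew matrix $X$ as local coordinates for the flag. In these coordinates the flag manifold has volume $v_n/\prod v_{n_i}$.

For $i>j$, block $(i,j)$ of $XS-SX$ equals $X_{ij}S_j-S_iX_{ij}$ plus terms involving blocks of $X$ farther below the diagonal. The Jacobian is thus a product of determinants of Sylvester operators, and equals $\Res(S)$. A matrix with simple eigenvalues has at most $n!$ invariant flags of the given type. Both claims follow from the area formula. \qedp

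\smallskip
\emph{Proof of Theorem \ref{thm:main}(i).} We may assume $\E>0$. Choose a feasible $\nu$ with $\I(\nu)>\max\{0,\E-\varepsilon/2\}$. After symmetrizing, smoothing and slightly reducing it, we may assume that $\nu$ is symmetric, has bounded density, and satisfies $\nu(\Omega_j)<\alpha_j$. Let $\tau$ be its mass.

Sample $\zeta_1,\dots,\zeta_J$ independently from $\nu/\tau$. For large $J$, the following three properties hold simultaneously with positive probability. The first fails with probability $O(J^{-2})$, and the other two follow from the law of large numbers.
\begin{itemize}
\item The $2J$ points $\zeta_i,\bar\zeta_i$ are at mutual distance at least $J^{-3}$.
\item Fewer than $J\alpha_j/\tau$ of the $\zeta_i$ lie in $\Omega_j$.
\item $\frac1{2J^2}\sum_{i\ne j}\big(\log|\zeta_i-\zeta_j|+\log|\zeta_i-\bar\zeta_j|\big)\ge(\E-\varepsilon/2)/\tau^2$.
\end{itemize}
Fix such a sample. Put $n_0=2\lfloor\tau n/(2J)\rfloor$, $\ell=Jn_0$ and $b=J^{-4}$. Consider the matrices $H=OSO^\top$ of order $\ell$, where $S$ has $J$ diagonal blocks of order $n_0$ with $\|S_i-R(\zeta_i)\|\le b$, and its strictly block upper part $U$ has $\|U\|\le4\sigma$.

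Half of the eigenvalues of $S_i$ lie within $b$ of $\zeta_i$, and half within $b$ of $\bar\zeta_i$. Therefore
\[
\log\Res(S)\ge\tfrac{n^2}{2}\big(\E-\tfrac\varepsilon2-O(1/J)\big)-O(Jn).
\]
For large $n$, we can complete the pole counts by a fixed normal matrix $A''$ of order $n-\ell$, using one fixed conjugate pair in each $\Omega_j$. Outside $\Omega$, the resolvents of the $S_i$ are uniformly bounded, and the Neumann series in $U$ has $J$ terms. Hence $\mathrm{diag}(H,A'')\in\A_n(\Gamma_0)$ for some $\Gamma_0$ independent of $n$.

We now bound from below the probability $P$ that a Gaussian $H$ of scale $\sigma$ has this form. Its density is $\beta^{\ell^2}\exp(-\ell\|S\|_F^2/2\sigma^2)$. There are three factors to estimate.
\begin{itemize}
\item The integral over $U$ is at least $\frac12\beta^{-(\ell^2-Jn_0^2)/2}$. Indeed, by Jensen's inequality a block truncation of a Gaussian matrix has mean norm at most $2\sigma$.
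\item The Gaussian weight of the diagonal blocks is at least $\exp(-n^2a^2/2\sigma^2)$, where $a=1+\sup_\Omega|z|$.
\item The ball of radius $b$ in $\R^{n_0\times n_0}$ has volume at least $(b/4\sqrt{n_0})^{n_0^2}$. This follows by bounding the density of a Gaussian matrix of scale $b/4$, which lies in the ball with probability at least $1/2$.
\end{itemize}
Lemma \ref{lem:schur} gives
\[
P\ge\frac{v_\ell\beta^{\ell^2/2}}{2\,\ell!}
\left[\frac{\beta^{n_0^2/2}(b/4\sqrt{n_0})^{n_0^2}}{v_{n_0}}\right]^J
e^{-n^2a^2/2\sigma^2}\,\min\Res(S).
\]
The first factor is $\Lambda_\ell e^{O(n\log n)}$. By \eqref{eq:vn}, the second is at least $\exp(-Cn^2\log(J\sigma)/J-O(n\log n))$ for $\sigma\ge1$, with $C$ absolute.

If the controller $\gamma$-stabilizes the class, Theorem \ref{thm:gauss} gives $P\le|\Xi|(18\sqrt n/\gamma^2)^n\Lambda_\ell$. The factor $\Lambda_\ell$ cancels, and we obtain
\[
\log|\Xi|+2n\log\frac1\gamma\ge n^2\Big(\frac\E2-\frac\varepsilon4-\frac{a^2}{2\sigma^2}-\frac{C'\log(J\sigma)}{J}\Big)-O(n\log n).
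\]
It remains to take $\sigma$, then $J$, and then $n$ large. \qedp

\section{Controller design: attaining the bound}\label{sec:design}

Replacing $u$ by $B^{-1}u$, we may assume $B=I$. The controller will not cancel $A$. It uses a gain $K$ to gather the poles of $A+K$ into small clusters near their original positions. It then applies a monic polynomial $q$ that is small on these clusters. The polynomial takes only a bounded number of bits, so almost all the memory goes into $K$. The next result is the main step.

\begin{proposition}\label{prop:hit}
Fix a pole pattern, $\Gamma$ and $\varepsilon>0$. There are a constant $C_0$ and a finite set $\mathcal Q$ of real monic polynomials of positive even degree with the following property. For all large even $n$ and all $A\in\A_n(\Gamma)$, a Gaussian matrix $K$ of scale $1/(8\Gamma)$ satisfies
\[
\mathbb P\big(\|K\|\le C_0\text{ and }\|q(A+K)\|\le\tfrac1{16}\text{ for some }q\in\mathcal Q\big)\ge e^{-(\E/2+\varepsilon)n^2}.
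\]
\end{proposition}

\emph{Proof.} See the Appendix. \qedp

\smallskip
\emph{Proof of Theorem \ref{thm:main}(ii).} We construct a list of candidates, implement one candidate, and then search the list.

\emph{The list.} On matrices of bounded norm, the polynomials in $\mathcal Q$ are Lipschitz with a constant independent of $n$. Take a net of $\A_n(\Gamma)$, with a small mesh independent of $n$ and $e^{O(n^2)}$ points. Draw $\lceil n^3e^{(\E/2+\varepsilon)n^2}\rceil$ independent Gaussian gains. For a given net point, the probability that none of them satisfies the event of Proposition \ref{prop:hit} is at most $e^{-n^3}$. Some draw therefore serves all the net points.

Discard the gains of norm above $C_0$. Every $A\in\A_n(\Gamma)$ now has a pair $(K,q)$ in our list such that
\begin{equation}\label{eq:right}
\|q(A+K)\|\le\tfrac18 .
\end{equation}
Call such a pair \emph{right}. For a right pair, the monic polynomial $\tilde q=q+\frac14$ satisfies $\frac18|x|\le|\tilde q(A+K)x|\le\frac38|x|$.

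\emph{One period.} Let $N=A+K$ and $g=2(\Gamma+C_0+1)$. Factor $\tilde q$ into real quadratics, and write each as $(z+g)(z+g')+g''$. One factor is implemented in two steps, starting from $x_0\ne0$.

First apply $u=(K+gI)x_0$. The next state $x_1$ satisfies $g/2\le|x_1|/|x_0|\le3g/2$. Store the point nearest to $x_0/|x_0|$ in a $\gamma$-net of the unit sphere. Also store $\lfloor\gamma^{-1}\log|x_0|\rfloor$ modulo a fixed integer larger than $2+\gamma^{-1}\log3$. From this residue and $|x_1|$, the controller recovers the integer itself. It thus obtains $\hat x_0$ with $|\hat x_0-x_0|\le2\gamma|x_0|$.

Next apply $u=(K+g'I)x_1+g''\hat x_0$. The result is
\[
x_2=\big[(N+gI)(N+g'I)+g''I\big]x_0+O(\gamma)|x_0|.
\]
If the state is ever zero, apply $u=0$, and it remains zero.

A period consists of running through all the factors. It maps $x$ to $x^+=\tilde q(N)x+O(\gamma)|x|$, with constants independent of $n$. For small $\gamma$, a right pair gives $|x|/16\le|x^+|\le|x|/2$. Every pair gives $|x^+|\le2^h|x|$, for a fixed positive integer $h$.

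\emph{The search.} At the start of each period, store $\lfloor\log_2|x|\rfloor$ modulo $h+6$. The change $\Delta$ of this integer over the period is at most $h$. At the end of the period, the controller computes the number $\hat\Delta\in\{-5,\dots,h\}$ congruent to $\Delta$, so that $\hat\Delta\ge\Delta$. It keeps the current pair if $\hat\Delta\le-1$, and otherwise moves cyclically to the next one.

For a right pair $-4\le\Delta\le-1$, so a right pair is never abandoned. Switching therefore stops. From then on $\Delta\le-1$ in every period, and $x(k)\to0$. The initial content of the working registers affects only the first, possibly incomplete, period.

The memory holds the index of the pair and $O(n\log(2/\gamma))$ further bits. Since $\varepsilon$ is arbitrary, the claim follows. \qedp

\begin{rem}
\emph{(Selection from data)} The online search may cause a very large transient. It can be replaced by an offline test when noise-free data satisfy the rank condition of \cite{dpt}. By \cite[Theorem 2]{dpt},
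\[
\begin{bmatrix}K\\I\end{bmatrix}=\begin{bmatrix}U_{0,1,T}\\X_{0,T}\end{bmatrix}G_K
\quad\Longrightarrow\quad A+K=X_{1,T}G_K .
\]
So \eqref{eq:right} can be checked directly on the data, which are then discarded. Started with a right pair at the beginning of a period, the loop satisfies $|x(k)|\le C\lambda^k|x(0)|$, with $C$ and $\lambda<1$ independent of $n$. \qedp
\end{rem}

\section{Fewer inputs and an unknown input matrix}\label{sec:few}

The periodic part of the previous controller needs full actuation. Without it, static gains still achieve the factor one half approximately. Let $n=Lm$ with $L\ge2$. Let $\mathcal P(\rho,\kappa)$ be the class of pairs $(A,B)$ with
\[
\|A\|\le\rho,\qquad\|B\|\le1,\qquad\|\mathcal C^{-1}\|\le\kappa,
\]
where $\mathcal C=[\,B\ \ \tilde AB\ \cdots\ \tilde A^{L-1}B\,]$ and $\tilde A=A/\rho$.

\begin{theorem}\label{thm:few}
Fix $L\ge2$ and $\kappa\ge2^L$. There is $C=C(L,\kappa)$ such that the following hold for every $\rho\ge1$ and all large $n=Lm$.
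\begin{enumerate}
\item[(i)] For some $\gamma>0$ independent of $n$, the class $\mathcal P(\rho,\kappa)$ is $\gamma$-stabilized by a controller that stores the index of a static gain, with
\[
\log|\Xi|\le\tfrac12(1+1/L)\,n^2\log\rho+Cn^2.
\]
\item[(ii)] For every $\gamma$, a controller that $\gamma$-stabilizes the class has
\[
\log|\Xi|\ge\tfrac12n^2\log\rho-Cn^2-2n\log(1/\gamma).
\]
\item[(iii)] A list of unit-accuracy models for the state matrices in the class has log-cardinality at least $n^2\log\rho-Cn^2$.
\end{enumerate}
\end{theorem}

\emph{Proof.} (i) Let $Y$ be the last block row of $\mathcal C^{-1}$, and let $\lambda=1/(4\rho)$. Let $W$ have block rows $\lambda^jY\tilde A^{L-1-j}$, for $j=0,\dots,L-1$. Then $W\mathcal C$ is block upper triangular with diagonal blocks $\lambda^jI$. Hence $\|W\|\le2\kappa$, and $\|W^{-1}\|$ is bounded independently of $n$. Hadamard's inequality gives $|\det\mathcal C|\le1$, so $|\det W|\ge\lambda^{n(L-1)/2}$.

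For $K=-\rho Y\tilde A^L+\Delta W$ with $\|\Delta\|\le1/4$, direct multiplication gives
\[
W(A+BK)W^{-1}=\begin{bmatrix}\Delta\\ \frac14[\,I_{n-m}\ \ 0\,]\end{bmatrix},
\]
which has norm at most $1/2$. These gains lie in the ball $\|K\|\le2\rho\kappa$, and fill a fraction of its volume equal to
\[
|\det W|^m(8\rho\kappa)^{-nm}\ge(4\rho)^{-n(n+m)/2}(2\kappa)^{-nm}.
\]
The contraction in the norm $|Wx|$ survives perturbations of $(A,B)$ and disturbances of a small size independent of $n$. Draw gains uniformly from the ball, and apply the net argument of Section \ref{sec:design} to $\mathcal P(\rho,\kappa)$.

(ii) Take $B=[\,I\ \ 0\,]^\top$, and let $\bar A$ be $\rho/2$ times the downward block shift. Then $\mathcal C=\mathrm{diag}(2^{-j}I)$. For some $c=c(L)>0$, all pairs $(A,B)$ with $\|A-\bar A\|\le c\rho$ belong to the class. A Gaussian perturbation of scale $c\rho/4$ stays in this ball with probability at least $1/2$. Apply Theorem \ref{thm:gauss} and \eqref{eq:Lambda}.

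(iii) Covering the same ball takes at least $(c\rho)^{n^2}$ unit balls. \qedp

\section{Discussion and conclusions}

For the plants studied here, identification can be avoided in a sense that does not depend on the algorithm. Under full actuation, stabilization needs an amount of memory fixed by the pole pattern, while a model needs arbitrarily more as the bound $\Gamma$ grows. The saving has a limit. When the energy is positive and $\Gamma$ is large, no controller that tolerates a fixed noise level manages with subquadratic memory, whatever data were used to design it.

The upper bounds are statements about information. They rely on exponentially long lists of gains, fixed in advance for the class, and they give no efficient algorithm. Whether the law can be attained in polynomial time is open. So are its exact form for underactuated plants and its counterpart for input-output data.

\appendix

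For a square matrix $X$, let $\tr|X|^p$ be the sum of the $p$-th powers of its singular values. For $0<p\le1$ we use the inequalities of Rotfel'd, Horn and Weyl \cite{bhatia}:
\begin{equation}\label{eq:ineq}
\tr|X+Y|^p\le\tr|X|^p+\tr|Y|^p,\qquad
\tr|XY|^p\le\big(\tr|X|^{2p}\,\tr|Y|^{2p}\big)^{1/2},\qquad
\sum_i|\lambda_i(X)|^p\le\tr|X|^p .
\end{equation}
If $F$ is an analytic matrix function, then $\tr|F|^p$ is subharmonic. Indeed, it is a positive multiple of $\int_0^\infty\log\det(I+tF^*F)\,t^{-1-p/2}dt$, and the determinant is a sum of squared moduli of analytic functions.

\subsection{Three auxiliary results}

\begin{lem}\label{lem:weg}
Let $K$ be a real Gaussian matrix of order $n$ and scale $\eta$. There is $C=C(\eta)$ such that, for every complex matrix $H_0$,
\[
\tr|H_0+K|^{-1/4}\le Cn+Y,\qquad Y\ge0,\quad\mathbb EY\le Cn^{7/8}.
\]
\end{lem}

\emph{Proof.} Let $s_1\le\dots\le s_n$ be the singular values of $H=H_0+K$. Let $H_l$ consist of its first $n-l+1$ columns, and let $\delta_i$ be the distance from column $i$ to the complex span of the other columns of $H_l$. The orthogonal complement of this span contains $l$ orthonormal vectors, which we collect in a matrix $W$.

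Since $\mathrm{Re}(WW^*)\succeq WW^*/2$, the real-linear map $g\mapsto W^*g$ has $l$ singular values at least $1/\sqrt2$. Thus $\delta_i^2$ stochastically dominates $\eta^2\chi_l^2/(2n)$. We also have the identity $\tr(H_l^*H_l)^{-1}=\sum_i\delta_i^{-2}$ \cite[Lemma A.4]{tv}.

For $l=1$, these facts give $\mathbb Es_1^{-1/2}\le\sum_i\mathbb E\delta_i^{-1/2}\le Cn^{5/4}$.

Put $l_0=\lceil n^{1/4}\rceil$. Outside an event $\mathcal B$ of probability at most $n^2e^{-cl_0}$, we have $\delta_i^2\ge\eta^2l/(4n)$ for all $i$ and all $l\ge l_0$. For $l\le(n+1)/2$, the identity then shows that the $l$-th smallest singular value of $H_l$ is at least $\eta l/(2n)$. By interlacing, so is $s_{2l-1}$. Hence $s_j\ge\eta j/(4n)$ for $j\ge2l_0$, and these indices contribute at most $Cn$.

Take $Y=(2l_0+n\mathbf 1_{\mathcal B})s_1^{-1/4}$ and apply the Cauchy--Schwarz inequality. \qedp

\begin{lem}\label{lem:alg}
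For $a\ge1$ and $0<\delta<1$, there are $\delta_1>0$ and an integer $D$ with the following property. Let $M$ be real, of even order $p\ge D$, and let $|\zeta|\le a+1$. If
\[
\|M\|\le a,\qquad\|\phi_\zeta(M)^{24}\|_F\le\delta_1\sqrt p,
\]
then there is a real $M^0$ with $\|M-M^0\|_F\le\delta\sqrt p$, $\|M^0\|\le5a$ and $\phi_\zeta(M^0)^D=0$.
\end{lem}

\emph{Proof.} We describe one deflation step. Suppose that $M$ has even order $p\ge400$, that $\|M\|\le a$, and that $\|\phi_\zeta(M)^{24}\|_F\le\epsilon\sqrt p$. Assume that $t=(2\epsilon)^{1/48}\le1/4$.

At least $p/2$ singular values of $\phi_\zeta(M)^{24}$ are at most $t^{48}$. This matrix is a product of $48$ factors, all with the singular values of $M-\zeta I$. Hence $|(M-\zeta I)w|\le t|w|$ on a complex subspace $W$ of dimension at least $p/96$.

We claim that there are a real subspace $V$, of even dimension at least $p/200$, and an operator $F$ on $V$ such that
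\[
\phi_\zeta(F)=0,\qquad\|(M-F)|_V\|\le6a\sqrt t .
\]
If $|\mathrm{Im}\,\zeta|\le\sqrt t$, the real matrix $M-(\mathrm{Re}\,\zeta)I$ has at least $p/96$ singular values at most $2\sqrt t$. Choose $V$ within the corresponding singular subspace, and let $F=R(\zeta)$.

Otherwise, let $V=\{w+\bar w:w\in W\}$. For $v=w+\bar w$,
\[
3a|v|\ge|(M-\bar\zeta I)v|\ge2(\sqrt t-t)|w|\ge\sqrt t\,|w| .
\]
So $w\mapsto v$ is injective. The operator $Fv=\zeta w+\bar\zeta\bar w$ satisfies $|(M-F)v|\le2t|w|\le6a\sqrt t|v|$. This proves the claim.

Replace $M$ by $F$ on $V$, leaving it unchanged on $V^\perp$. The result is block upper triangular. Its second diagonal block $M_1$ is a compression of $M$, so $\|M_1\|\le a$. Moreover, $\|\phi_\zeta(M_1)^{24}\|_F\le(\epsilon+C\sqrt t)\sqrt p$, with $C=C(a)$.

Starting from $\epsilon=\delta_1$, repeat this step on the remaining block until its order is at most $\delta^2/(36a^2)$ times the original order. Then replace that block by $R(\zeta)$, at a Frobenius cost of at most $\delta\sqrt p/2$.

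The number of steps is bounded by some $L=L(a,\delta)$. The orders used exceed $400$ if $D$ is large. Between steps, the normalized error changes from $\epsilon$ to at most $(6a/\delta)(\epsilon+C\epsilon^{1/96})$. For small $\delta_1$, each step therefore has $t\le1/4$ and changes the matrix by at most $\delta/(2L)$ in operator norm.

The final matrix is block triangular with at most $L+1$ diagonal blocks, each annihilated by $\phi_\zeta$. It has all the required properties if $D\ge L+1$. \qedp

\begin{lem}\label{lem:filter}
Let $Z$ be a finite set of nonreal points, closed under conjugation, with weights $F_c=F_{\bar c}>0$. Let $\theta,\delta>0$. There are radii $r_c=r_{\bar c}\in(0,1]$, weights $0\le w_c\le F_c$, and a real monic polynomial $q_0$ of positive even degree such that $|q_0|\le1/2$ on all the discs $|z-c|\le r_c\theta$, and
\[
\sum_cF_c^2\log\frac1{r_c}=\sum_{c,c'}w_cw_{c'}\log(|c-c'|+\theta)+\delta\sum_cw_c .
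\]
\end{lem}

\emph{Proof.} Let $w$ maximize $\sum w_cw_{c'}\log(|c-c'|+\theta)+2\delta\sum w_c$ over the symmetric weights with $0\le w_c\le F_c$. Put
\[
y_c=\delta+\sum_{c'}w_{c'}\log(|c-c'|+\theta).
\]
By optimality, $y_c>0$ forces $w_c=F_c$, and $y_c<0$ forces $w_c=0$. In particular $w\neq0$. Define $\log(1/r_c)=\max\{y_c,0\}/F_c$. Both sides of the stated identity then equal $\sum w_cy_c$.

For $|z-c|\le r_c\theta$,
\[
\sum_{c'}w_{c'}\log|z-c'|\le y_c-\delta+w_c\log r_c\le-\delta .
\]
Thus $q_0(z)=\prod_c(z-c)^{\lceil hw_c\rceil}$ has modulus $O(e^{-h\delta})$ on the discs. Take $h$ large. \qedp

\subsection{Proof of Proposition \ref{prop:hit}}

We bring a typical $N=A+K$ to block Schur form and change its diagonal blocks slightly, so that their eigenvalues cluster. We then use Lemma \ref{lem:schur} to compare the probabilities before and after the change.

Put $a=\Gamma+1$ and $\eta=1/(8\Gamma)$. The parameters are chosen in this order: $\delta$ small; $\delta_1$ and $D$ from Lemma \ref{lem:alg}; $\theta\le\min\{\delta,1/(4\Gamma)\}$ small; $J$ large; $n$ large. Constants $C$ depend only on $\Gamma$ and the pattern.

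Let $\Omega'$ be the compact set of points with $|z|\le a+1$ at distance at least $1/(4\Gamma)$ from $\mathbb C\setminus\Omega$. Let $Z$ consist of the points of $\Omega'$ whose real and imaginary parts belong to $\theta(\mathbb Z+\frac12)$. Then $|Z|\le C\theta^{-2}$. Fix $J$ even block orders $n_i$, within two of $n/J$ and with sum $n$.

\smallskip
\emph{Step 1: a typical event.} Let $\tau=6a\theta$ and $h(z)=\tr|zI-N|^{-1/4}$. For $c\in Z$ and $|w|=1$, let $z_1,z_2$ be the roots of $\phi_c(z)=\tau/w$. By Lemma \ref{lem:weg}, Fubini's theorem and Markov's inequality, the following event has probability at least $1/2$ for large $n$, uniformly in $A$:
\begin{equation}\label{eq:typ}
\|K\|\le3\eta,\qquad h(c)\le Cn,\qquad\operatorname*{avg}_{|w|=1}\big(h(z_1)+h(z_2)\big)\le Cn\qquad(c\in Z).
\end{equation}
On this event, no matrix $A+tK$ with $0\le t\le1$ has an eigenvalue within $1/(2\Gamma)$ of $\mathbb C\setminus\Omega$. Hence $N$ has the same pole counts as $A$. Each eigenvalue of $N$ is within $\theta$ of a point of $Z$ in the same $\Omega_j$.

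\smallskip
\emph{Step 2: the Schur form of a typical matrix.} Group the nonreal eigenvalues of $N$ according to a nearest conjugate pair in $Z$. Do the same, separately, for the real eigenvalues. There are at most $|Z|$ groups. Take a real Schur form $N=OSO^\top$ ordered by groups, with the nonreal groups first. A cut at an even position splits no $2\times2$ block, so $S$ is block upper triangular with diagonal blocks $S_i$ of orders $n_i$.

Call a block \emph{pure} if its eigenvalues belong to a single group. At most $|Z|$ blocks are not pure. Assign to block $i$ the pair $\{c(i),\overline{c(i)}\}$ of its first eigenvalue. If $J_c$ blocks are assigned to $\{c,\bar c\}$, put $f_c=f_{\bar c}=J_c/(2J)$. For small $\theta$ and large $J$ and $n$, we claim that
\begin{align}
&\textstyle\sum_{c\in\Omega_j}f_c\le\alpha_j+\theta\quad\text{for all }j,\label{eq:a1}\\
&\textstyle\log\Res(S)\le\frac{n^2}2\big[\sum_{c,c'}f_cf_{c'}\log(|c-c'|+2\theta)+\theta\big],\label{eq:a2}\\
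&\textstyle\sum_{c,c'}f_cf_{c'}\,\theta/(|c-c'|+\theta)\le C\theta^{1/4},\label{eq:a3}\\
&\textstyle\sum\big\{n_i:\|\phi_{c(i)}(S_i)^{24}\|_F>\delta_1\sqrt{n_i}\big\}\le\delta^2n.\label{eq:a4}
\end{align}

The eigenvalues of a pure block can be matched, half to $c(i)$ and half to its conjugate, at distance at most $\theta$. The impure blocks, and the pairs of eigenvalues within one block, form a fraction that vanishes as $J\to\infty$. This gives \eqref{eq:a1} and \eqref{eq:a2}.

If $\lambda$ is matched to $c'$, then $\theta/(|c-c'|+\theta)\le\theta^{1/4}|\lambda-c|^{-1/4}$. By Weyl's inequality, $\sum_\lambda|\lambda-c|^{-1/4}\le h(c)\le Cn$. This gives \eqref{eq:a3}.

For \eqref{eq:a4}, let $M$ be the principal submatrix of $S$ formed by the pure blocks of one group, with pair $\{c,\bar c\}$. These blocks are consecutive, so $(zI-M)^{-1}$ is a submatrix of $(zI-S)^{-1}$. Hence $\tr|zI-M|^{-1/4}\le h(z)$. The matrix $X=\phi_c(M)/\tau$ has spectral radius at most $1/2$. Therefore $\Phi(w)=(I-wX)^{-1}$ is analytic near the closed unit disc. On the unit circle,
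\[
\Phi(w)=-(\tau/w)(M-z_1I)^{-1}(M-z_2I)^{-1}.
\]
By \eqref{eq:ineq} and \eqref{eq:typ}, the mean $I_0$ of $\tr|\Phi|^{1/8}$ on the circle is at most $Cn$.

Put $b_t=\tr|X^t|^{1/8}$. The analytic function
\[
X^t\Phi(w)=w^{-t}\Big(\Phi(w)-\sum_{j<t}w^jX^j\Big)
\]
equals $X^t$ at zero. Subharmonicity and \eqref{eq:ineq} give $b_t\le I_0+\sum_{j<t}b_j$, and so $b_t\le2^tI_0$. Since $\|\phi_c(M)\|\le C$,
\[
\|\phi_c(M)^{24}\|_F^2\le C\tr|\phi_c(M)^{24}|^{1/8}=C\tau^3b_{24}\le C\theta^3n .
\]
The matrices $\phi_c(S_i)^{24}$ are the diagonal blocks of $\phi_c(M)^{24}$. Summing over the $O(\theta^{-2})$ groups gives
\[
\sum_{i\text{ pure}}\|\phi_{c(i)}(S_i)^{24}\|_F^2\le C\theta n.
\]
The left side of \eqref{eq:a4} is thus at most $C\theta n/\delta_1^2+2|Z|n/J$. This proves the claim.

Call $(O,S)$ \emph{admissible} if $\|OSO^\top-A\|\le3\eta$ and \eqref{eq:a1}--\eqref{eq:a4} hold for some assignment. The admissible set is Borel, and it is invariant under orthogonal changes of basis within the blocks. We have shown that $N$ has an admissible representation with probability at least $1/2$.

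\smallskip
\emph{Step 3: clustering.} Fix an admissible $(O,S)$. Let $M_i$ be $R(c(i))$ for the blocks counted in \eqref{eq:a4}, and the matrix given by Lemma \ref{lem:alg} for the other blocks. Then
\[
\|M_i\|\le5a,\qquad\phi_{c(i)}(M_i)^D=0,\qquad\sum_i\|S_i-M_i\|_F^2\le C\delta^2n .
\]
Let $F_c$ be the smallest multiple of $\theta/|Z|$ strictly larger than $f_c$. Apply Lemma \ref{lem:filter} to obtain $r_c$, $w_c$ and $q_0$. The possible vectors $F$ form a finite set independent of $J$ and $n$, and we fix one outcome of the lemma for each. In particular, the $r_c$ have a positive lower bound independent of $J$ and $n$.

Number the blocks assigned to $\{c,\bar c\}$ by $l=1,\dots,J_c$, and give block $l$ the real shift $t_i=r_c\theta l/(2J_c)$. Put $b=J^{-4D}$. Let $S'$ be any real matrix with the same off-diagonal blocks as $S$ and with
\begin{equation}\label{eq:ball}
\|S_i'-M_i-t_iI\|\le b\qquad(i=1,\dots,J).
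\end{equation}
We establish two properties of $S'$.

\emph{(a) The gain $OS'O^\top-A$ satisfies the event of the proposition.} Its norm is at most a constant $C_0$. Dividing $\phi_c^D$ by a linear factor shows that, for bounded $z$,
\[
\|(zI-M_i)^{-1}\|\le C(a,D)\,|\phi_c(z)|^{-D},\qquad c=c(i).
\]
Hence the eigenvalues of $S_i'$ lie within $O(J^{-2})$ of $c+t_i$ or $\bar c+t_i$. Since $S_i'$ is real, half of them lie near each point.

For large $J$, the resolvent of $S_i'$ is bounded, independently of $n$, on the circles of radius $r_c\theta/4$ around these two points. On these circles $|q_0|\le1/2$. Cauchy's formula gives $\|q_0(S_i')^j\|=O(2^{-j})$. The matrix $q_0(S')$ has bounded norm and $J$ diagonal blocks, so $\|q_0(S')^j\|=O(j^J2^{-j})$, again independently of $n$. For a fixed large $j$, this is at most $1/16$. We let $\mathcal Q$ consist of the finitely many polynomials $q_0^j$.

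\emph{(b) The loss in the Jacobian is bounded.} Consider eigenvalues in two different blocks of $S'$. If they correspond to centers $c\ne c'$, their distance is at least $|c-c'|-2\theta/3$. Since $|c-c'|\ge\theta$,
\[
\log\frac{|c-c'|+2\theta}{|c-c'|-2\theta/3}\le\frac{16\,\theta}{|c-c'|+\theta}.
\]
If they correspond to the same center $c$ and to numbers $l\ne l'$, their distance is at least $r_c\theta|l-l'|/(4J_c)$. Moreover, $\sum_{l'\ne l}\log(|l-l'|/J_c)\ge-2J_c$. Comparing with \eqref{eq:a2} and using \eqref{eq:a3}, we obtain for large $J$ and $n$
\[
\log\frac{\Res(S)}{\Res(S')}\le\frac{n^2}2\Big[\sum_cf_c^2\log\frac1{r_c}+C\theta^{1/4}\Big].
\]
Let $\E_\theta$ be the supremum of $\iint\log(|z-z'|+\theta)\,d\nu\,d\nu$ over the positive measures on $\Omega'$ with $\nu(\Omega_j)\le\alpha_j+2\theta$ for all $j$. By \eqref{eq:a1}, the weights $w_c$ define such a measure. Since $f_c\le F_c$, Lemma \ref{lem:filter} gives
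\begin{equation}\label{eq:loss}
\log\frac{\Res(S)}{\Res(S')}\le\frac{n^2}2\big(\E_\theta+2\delta+C\theta^{1/4}\big).
\end{equation}

We also have $\limsup_{\theta\to0}\E_\theta\le\E$. To see this, take a weak limit $\nu$ of near maximizers. It is feasible for $\E$, because the sets $\Omega'\cap\Omega_j$ are disjoint and compact. For each fixed $\theta_0>0$, the upper limit is at most $\iint\log(|z-z'|+\theta_0)\,d\nu\,d\nu$. Now let $\theta_0\downarrow0$.

\smallskip
\emph{Step 4: comparison of probabilities.} The density $p$ of $N$ is proportional to $\exp(-n\|N-A\|_F^2/2\eta^2)$. Since $\|OSO^\top-A\|_F\le3\eta\sqrt n$ and $\|S'-S\|_F\le C\delta\sqrt n$,
\begin{equation}\label{eq:dens}
p(OS'O^\top)\ge e^{-C\delta n^2}p(OSO^\top).
\end{equation}

Fix $O$ and the off-diagonal blocks. The admissible diagonal blocks lie in a product of balls of radius $a$. Each admissible choice yields the product \eqref{eq:ball} of balls of radius $b$, on which (a), \eqref{eq:loss} and \eqref{eq:dens} hold. The ratio of the volumes of these two products is $(b/a)^{\sum n_i^2}\ge(b/a)^{2n^2/J}$.

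Consequently, the integral of $p\Res$ over the diagonal blocks that satisfy the event of the proposition is at least $e^{-\Theta n^2}$ times its integral over the admissible ones, where
\[
\Theta=\tfrac12\E_\theta+C\delta+C\theta^{1/4}+\frac2J\log(aJ^{4D}).
\]
Integrate over $O$ and the off-diagonal blocks, and apply both parts of Lemma \ref{lem:schur}. The probability in the proposition is at least $e^{-\Theta n^2}/(2\,n!)$. Choosing the parameters in the stated order makes $\Theta\le\E/2+\varepsilon/2$, which completes the proof. \qedp

\end{document}
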